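\documentclass{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BP}{\mathcal{C}_{\mathrm{BP}}}
\newcommand{\sepC}{\mathfrak{C}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Perforated Convex Cones and the Limits of Cone Separation via Bishop-Phelps Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
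\begin{abstract}
In this paper, we determine how far the convexity assumption in Bishop-Phelps cone separation can be weakened. Let $K$ be a non-trivial closed cone in a real normed space of dimension at least two. We show that $K$ can be strictly separated by a Bishop-Phelps cone from every well-based convex cone at positive angular distance if and only if $K$ is a closed convex cone from which the pairwise disjoint interiors of some Bishop-Phelps subcones have been removed. The class is the same for symmetric and non-symmetric separation, and planar sectors suffice as test cones. If the dimension is at least three and the unit sphere has no facets, then arbitrarily thin sectors suffice; this fails in $\ell_\infty^3$. Finally, in a Banach space, there is a nonconvex closed cone that can be separated from all convex cones with a weakly compact convex base meeting it only at the origin if and only if the space has the Schur property.
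\end{abstract}

\noindent\textbf{Mathematics subject classifications (MSC 2020):} 46N10, 46B20, 52A30, 90C29

\section{Introduction}\label{sec:intro}

Many scalarization methods in vector optimization rest on \textbf{cone separation theorems} (see, e.g., \cite{GW}, \cite{Henig}, \cite{Kas}). In order to treat nonconvex cones, Kasimbeyli \cite{Kas} replaced the separating hyperplane by the boundary of a Bishop-Phelps cone. This approach was developed in \cite{GMP} and \cite{GKT}, and Garc\'ia-Casta\~no, G\"unther, Melguizo Padial and Tammer \cite{GGMT} added a symmetric version. We first recall these concepts, in the notation of \cite{GGMT}.

Throughout, $(X,\|\cdot\|)$ is a real normed space with $\dim X\ge2$ and dual space $(X^*,\|\cdot\|_*)$. We put $\RR_+:=[0,\infty)$ and $\PP:=(0,\infty)$. A cone is a set $C$ with $0_X\in C=\RR_+\cdot C$, and it is non-trivial if $\{0_X\}\ne C\ne X$. With $C$ we associate the sets
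$$
B_C:=\{x\in C\mid\|x\|=1\},\qquad S_C:=\conv B_C,\qquad S_C^0:=\conv(\{0_X\}\cup B_C).
$$
The separating cones are taken from the family of \textbf{Bishop-Phelps cones}
$$
\BP:=\{C(x^*,\alpha)\mid \|x^*\|_*>\alpha>0\},\qquad C(x^*,\alpha):=\{x\in X\mid x^*(x)\ge\alpha\|x\|\}.
$$

\begin{definition}[\cite{GGMT}]
For non-trivial cones $C,K\subseteq X$, put
\begin{align*}
\mathcal N(C,K\mid\BP)&:=\{\sepC\in\BP\mid C\setminus\{0_X\}\subseteq\intt\sepC,\ K\cap\sepC=\{0_X\}\},\\
\mathcal S(C,K\mid\BP)&:=\mathcal N(C,K\mid\BP)\cup\mathcal N(K,C\mid\BP).
\end{align*}
The cones are strictly separated in a \textbf{non-symmetric} (respectively, \textbf{symmetric}) way if the first (respectively, second) set is non-empty.
\end{definition}

For a closed cone $K$, non-symmetric separation requires
\begin{equation}\label{eq:H}
K\cap\cl(\conv C)=\{0_X\}\qquad\text{and}\qquad 0_X\notin\cl S_C.
\end{equation}
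If $K$ is \emph{convex} and $\cl S_C$ is weakly compact, then \eqref{eq:H} is also sufficient (see \cite[Th.~5.3]{GKT} and \cite[Prop.~3.1, Th.~4.1]{GGMT}). Some assumption on $K$ is needed here. For instance, in $\ell_1^2$ the union of the two positive half-axes cannot be separated from the ray through $(1,1)$. For nonconvex $K$, the cited works give criteria that have to be checked for each pair $(C,K)$.

Since the approach is designed for nonconvex cones, it is natural to ask for the weakest assumption on $K$ alone that can replace convexity, and whether symmetric separation allows a weaker one. The answer involves the following class.

\begin{definition}\label{def:perf}
A cone $K\subseteq X$ is called \textbf{perforated convex} if
\begin{equation}\label{eq:perf}
K=D\setminus\bigcup_{i\in I}\intt\sepC_i,
\end{equation}
where $D$ is a closed convex cone and the cones $\sepC_i\in\BP$ are contained in $D$ and have pairwise disjoint interiors. The cases $D=X$ and $I=\emptyset$ are allowed.
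\end{definition}

An example in Euclidean $\RR^3$ is the cone over an Apollonian gasket (Example \ref{ex:apollo}). By a \textbf{sector} we mean a cone $\RR_+\cdot[x,y]$ generated by a segment with $0_X\notin[x,y]$; rays are included. For a non-trivial closed cone $K$, we prove the following.
\begin{itemize}
\item[$\bullet$] $K$ can be strictly separated from every well-based convex cone $C$ with $d(B_C,K)>0$ if and only if $K$ is perforated convex. If it is not, then even symmetric separation fails for some sector that meets $K$ only at $0_X$ (Theorem \ref{th:main}).
\item[$\bullet$] Suppose that $\dim X\ge3$, the unit sphere has no facets, and $K$ is not perforated convex. Then such sectors exist arbitrarily close to a single ray of $K$ (Theorem \ref{th:local}). The assumption on facets cannot be dropped (Example \ref{ex:cube}).
\item[$\bullet$] Suppose that $X$ is a Banach space. Then \eqref{eq:H} implies strict separation for all non-trivial $C$ with weakly compact $\cl S_C$ if and only if $K$ is convex, or $K$ is perforated convex and $X$ has the Schur property (Theorem \ref{th:schur}).
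\end{itemize}
Thus the convexity assumption in \cite{GGMT,GKT} can be weakened in $\RR^n$ and in $\ell_1$, exactly to \eqref{eq:perf}. It cannot be weakened at all in an infinite-dimensional reflexive space.

The closest recent results concern arbitrary closed cones $K$. Garc\'ia-Casta\~no and Melguizo-Padial \cite[Prop.~3.1, Th.~3.5, Sec.~4]{GM26} consider spaces in which every unit vector is a denting point of the unit ball. They show that one Bishop-Phelps cone separates $K$ from a ray outside $K$, and that finitely many separate $K$ from a compact set of such rays. For a ray in Euclidean space, see also \cite[Prop.~2.7]{PKFY}. These spaces are strictly convex. So, in dimension at least three, Theorem \ref{th:local} shows that separation by one cone extends from rays to all sufficiently thin sectors only if $K$ is perforated convex. To our knowledge, this class has not been identified before.

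Section \ref{sec:prelim} collects the known facts that we use and an inequality for sectors. The characterization is proved in Section \ref{sec:main} and its local version in Section \ref{sec:local}. Section \ref{sec:schur} removes the distance condition, and Section \ref{sec:concl} closes with a consequence for vector optimization.

\section{Preliminaries in Real Normed Spaces}\label{sec:prelim}

From now on, $K\subseteq X$ is a \textbf{non-trivial closed cone}. We write $\mathbb B_X$ and $\mathbb S_X$ for the closed unit ball and the unit sphere, and $d$ for the distance between sets. A plane is a two-dimensional linear subspace, and a component is a connected component.

\subsection{Known separation results}

A cone is well-based if it equals $\RR_+\cdot B$ for a non-empty bounded convex set $B$ with $0_X\notin\cl B$.

\begin{proposition}[{\cite[Rem.~2.4, Th.~4.1, Prop.~3.1]{GGMT}}]\label{prop:known}
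For a non-trivial cone $C\subseteq X$, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] $\conv C$ is well-based if and only if $0_X\notin\cl S_C$.
\item[$2^\circ$] If $0_X\notin\cl(S_C-S_K^0)$, then $\mathcal N(C,K\mid\BP)\ne\emptyset$.
\item[$3^\circ$] If $K$ is convex and \eqref{eq:H} holds, then $(\cl S_K^0)\cap(\cl S_C)=\emptyset$. If, in addition, $\cl S_C$ is weakly compact, then $0_X\notin\cl(S_C-S_K^0)$.
\end{itemize}
\end{proposition}

Any member of $\mathcal S(C,K\mid\BP)$ yields $y^*\in X^*$ and $\beta\in\RR$ with $y^*<\beta$ on $B_K$ and $y^*>\beta$ on $B_C$. Hence
\begin{equation}\label{eq:obstruction}
\mathcal S(C,K\mid\BP)\ne\emptyset\quad\Longrightarrow\quad S_K\cap\cl S_C=\emptyset.
\end{equation}

\subsection{Holes of a cone}

The interiors of the members of $\BP$ are the convex sets
$$
V(x^*):=\{x\in X\mid x^*(x)>\|x\|\}\qquad(\|x^*\|_*>1),
$$
and $\bd V(x^*)=\{x\in X\mid x^*(x)=\|x\|\}$. We call $V(x^*)$ a \textbf{hole} of $K$ if $V(x^*)\cap K=\emptyset$ and $\bd V(x^*)\subseteq K$. A hole is a component of $X\setminus K$, so distinct holes are disjoint.

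\begin{lemma}\label{lem:holes}
The following assertions hold:
\begin{itemize}
\item[$1^\circ$] If $V(x^*)$ is a hole of $K$ and $x^*(w)=1>\|w\|$, then $w\in S_K$. In particular, every hole is contained in $\conv K$.
\item[$2^\circ$] $K$ is perforated convex if and only if every point of $(\conv K)\setminus K$ lies in a hole of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$. Take $y\in\ker x^*\setminus\{0_X\}$. The line $w+\RR y$ meets $\mathbb S_X$ on both sides of $w$, and the two points lie in $\bd V(x^*)\subseteq K$.

$2^\circ$. Suppose that \eqref{eq:perf} holds. Each $\bd\sepC_i$ lies in $D$ and misses every $\intt\sepC_j$. So the sets $\intt\sepC_i$ are holes, and they cover $(\conv K)\setminus K$ because $\conv K\subseteq D$.

Conversely, put $D:=\cl(\conv K)$. By $1^\circ$, it contains the closures of all holes. If $x\in D\setminus K$, then some open ball around $x$ misses $K$. This ball meets $\conv K$, hence it meets a hole, and by connectedness it lies in that hole. Thus $D\setminus K$ is the union of the holes.
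\end{proof}

\subsection{An inequality for sectors}

Our main tool is the Minkowski functional $p:X\to[0,+\infty]$ of $S_K^0$,
$$
p(x):=\inf\Big\{\sum_{i=1}^n\|k_i\|\ \Big|\ n\in\mathbb N,\ k_i\in K,\ x=\sum_{i=1}^nk_i\Big\}.
$$
It is sublinear, it is finite exactly on $\conv K$, and $p\ge\|\cdot\|$ with equality on $K$. We will find the holes of $K$ as regions where $p$ is linear. For finite subsets of a Euclidean sphere, the corresponding link between empty caps and facets of the convex hull is classical (see \cite{Brown}).

\begin{lemma}\label{lem:sector}
Assume that $[x,y]\cap K=\emptyset$ and that $C:=\RR_+\cdot[x,y]$ satisfies $S_C\cap S_K=\emptyset$. Let $s,t\ge0$ with $s+t>0$. If $sx+ty=\sum_{i=1}^nk_i$ with $k_i\in K$, then $s\|x\|+t\|y\|<\sum_{i=1}^n\|k_i\|$. In particular,
\begin{equation}\label{eq:sector}
s\|x\|+t\|y\|\le p(sx+ty).
\end{equation}
\end{lemma}

\begin{proof}
Put $m:=sx+ty\ne0_X$, $\lambda:=s\|x\|+t\|y\|$ and $\mu:=\sum_i\|k_i\|\ge\|m\|$. Then $m/\mu\in S_K$, while $m/\lambda$ and $m/\|m\|$ belong to $S_C$. If $\mu\le\lambda$, then $m/\mu\in[m/\lambda,m/\|m\|]\subseteq S_C$, a contradiction.
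\end{proof}

\begin{remark}\label{rem:extension}
Let $N\subseteq\conv K$ be a non-empty open convex set with $\PP\cdot N=N$, and suppose that $p$ is additive on $N$. Then $x^*(a-b):=p(a)-p(b)$ $(a,b\in N)$ defines a linear functional on $N-N=X$ that agrees with $p$ on $N$. It is continuous because it is non-negative on a non-empty open set.
\end{remark}

\section{On Cones That Can Be Separated from All Convex Cones at Positive Angular Distance}\label{sec:main}

The following characterization needs no completeness, no compactness and no assumption on the norm.

\begin{theorem}\label{th:main}
For a non-trivial closed cone $K\subseteq X$, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $K$ is perforated convex.
\item[$2^\circ$] $0_X\notin\cl(S_C-S_K^0)$ for every well-based convex cone $C$ with $d(B_C,K)>0$.
\item[$3^\circ$] $\mathcal N(C,K\mid\BP)\ne\emptyset$ for every well-based convex cone $C$ with $d(B_C,K)>0$.
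\item[$4^\circ$] $\mathcal S(C,K\mid\BP)\ne\emptyset$ for every sector $C$ with $C\cap K=\{0_X\}$.
\item[$5^\circ$] $S_C\cap S_K=\emptyset$ for every sector $C$ with $C\cap K=\{0_X\}$.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ\Longrightarrow2^\circ$: Write $K$ as in \eqref{eq:perf} and put $\varepsilon:=d(B_C,K)$. The set
$$\Omega:=(C\setminus\{0_X\})\cup(B_C+\varepsilon\intt\mathbb B_X)$$
misses $K$, and it is connected because $C\setminus\{0_X\}$ is convex. The open sets $X\setminus D$ and $\intt\sepC_i$ $(i\in I)$ partition $X\setminus K$, so one of them contains $\Omega$.

\textit{Case 1:} Let $\Omega\subseteq X\setminus D$. Then $d(x,D)\ge\varepsilon\|x\|$ for all $x\in C$. Since $S_C\subseteq C$ and $S_K^0\subseteq D$, Proposition \ref{prop:known} ($1^\circ$) gives $d(S_C,S_K^0)\ge\varepsilon\,d(0_X,S_C)>0$.

\textit{Case 2:} Let $\Omega\subseteq\intt\sepC_i=V(x^*)$. Fix $v\in V(x^*)$ with $\|v\|<\varepsilon$ and put $\eta:=x^*(v)-\|v\|>0$. For $c\in B_C$ we have $c-v\in V(x^*)$, so
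$$x^*(c)>\|c-v\|+x^*(v)\ge1+\eta.$$
Thus $x^*\ge1+\eta$ on $S_C$. Since $K$ misses $V(x^*)$, we also have $x^*\le1$ on $S_K^0$.

\medskip
The implication $2^\circ\Longrightarrow3^\circ$ is Proposition \ref{prop:known} ($2^\circ$). A sector $C$ is well-based and $B_C$ is compact, which gives $3^\circ\Longrightarrow4^\circ$. The implication $4^\circ\Longrightarrow5^\circ$ follows from \eqref{eq:obstruction}.

\medskip
$5^\circ\Longrightarrow1^\circ$: Fix $w\in(\conv K)\setminus K$. By Lemma \ref{lem:holes}, it suffices to find a hole containing $w$. Note that Lemma \ref{lem:sector} applies to every segment that misses $K$.

\textit{Step 1.} Let $E$ be a plane containing $w$, and let $A$ be the component of $w$ in $E\setminus K$. We claim that there are linearly independent $u,v\in K\cap E$ with
\begin{equation}\label{eq:plane}
A=\PP u+\PP v\qquad\text{and}\qquad p(su+tv)=s\|u\|+t\|v\|\quad(s,t>0).
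\end{equation}
The set $A$ is either $E\setminus\{0_X\}$ or an open angular region bounded by rays of $K$. If it is not of the form $\PP u+\PP v$ with linearly independent $u,v\in K$, then its angle is at least $\pi$. In that case it contains an open half-plane containing $w$, and hence a line $w+\RR y$ with $y\ne0_X$. By \eqref{eq:sector},
$$2t\|y\|\le\|w+ty\|+\|w-ty\|\le2p(w)<\infty\qquad\text{for all }t>0,$$
which is impossible. So $A$ has the stated form.

For $s,t>0$ and $\varepsilon\in(0,1)$, the points $x:=(1-\varepsilon)su+\varepsilon tv$ and $y:=\varepsilon su+(1-\varepsilon)tv$ lie in the convex set $A$. Therefore $\|x\|+\|y\|\le p(su+tv)$. Letting $\varepsilon\to0$ gives $s\|u\|+t\|v\|\le p(su+tv)$, and the reverse inequality holds by the definition of $p$. This proves \eqref{eq:plane}. Writing $w=su+tv$ and applying the strict inequality of Lemma \ref{lem:sector} to the segment $[w,w]$, we also obtain $\|w\|<p(w)$.

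\textit{Step 2.} Put $N:=\PP\cdot(w+d(w,K)\intt\mathbb B_X)$. This set is open and convex, and it misses $K$. For $x\in N$, apply Step 1 to a plane containing $w$ and $x$. Since $[w,x]$ misses $K$, we get $x\in A\subseteq\conv K$. Hence Step 1 is available at every point of $N$.

Given $x,y\in N$, apply Step 1 at $x$ to a plane containing $x$ and $y$. The points $x$, $y$ and $x+y$ lie in one component, so \eqref{eq:plane} gives $p(x+y)=p(x)+p(y)$. By Remark \ref{rem:extension}, there is $x^*\in X^*$ with $x^*=p$ on $N$. In particular, $x^*(w)>\|w\|$. Thus $\|x^*\|_*>1$ and $w\in V:=V(x^*)$.

\textit{Step 3.} Let $E$, $A$, $u$, $v$ be as in Step 1. The linear functionals $x^*|_E$ and $su+tv\mapsto s\|u\|+t\|v\|$ agree near $w$, so they agree on $E$. Hence $u,v\in\bd V$. Every point of $A$ has the form $\varepsilon w+su+tv$ with $\varepsilon>0$ and $s,t\ge0$, so the superadditivity of $x^*-\|\cdot\|$ gives $A\subseteq V$. The convex set $V\cap E$ misses the rays $\RR_+u$ and $\RR_+v$ that bound $A$, hence $V\cap E=A$. If $x\in E\cap\bd V$, then $(x,w]\subseteq A$ and $x\notin A$, so $x\in\RR_+u\cup\RR_+v\subseteq K$.

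The planes containing $w$ cover $X$. Therefore $V\cap K=\emptyset$ and $\bd V\subseteq K$, that is, $V$ is a hole.
\end{proof}

\begin{remark}
The restriction on $K$ comes from the use of Bishop-Phelps cones. Indeed, let $K$ be any non-trivial closed cone and let $C$ be as in $2^\circ$. Then $d(S_C,K)>0$, and for small $\eta>0$ the solid convex cone $\RR_+\cdot\cl(S_C+\eta\mathbb B_X)$ strictly separates $C$ from $K$. This is the usual dilating cone construction (cf.\ \cite{BZ}, \cite{Henig}). Applied to a sector that violates $5^\circ$, it also shows that considering only solid cones $C$ in $2^\circ$ and $3^\circ$ does not enlarge the class of cones $K$.
\end{remark}

\begin{example}\label{ex:apollo}
In every space $X$ and for every $\sepC\in\BP$, the cones $\bd\sepC$ and $X\setminus\intt\sepC$ are perforated convex and nonconvex.

In a Hilbert space, the sets $V(x^*)\cap\mathbb S_X$ are the open spherical caps smaller than a hemisphere. A maximal family of pairwise disjoint caps of this kind has dense union. The cone $K$ over the rest of the sphere is then nowhere dense and satisfies $\conv K=X$, yet it has all the properties in Theorem \ref{th:main}. In $\RR^3$, one can take the Apollonian packing generated by four congruent, mutually tangent caps. Complements of at least three disjoint round caps are known in geometric function theory as Schottky sets \cite{BKM}.
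\end{example}

\section{On Separation from Thin Sectors}\label{sec:local}

The proof of Theorem \ref{th:main} uses sectors that stretch across a whole component of $X\setminus K$. One might therefore hope for a larger class of cones $K$ when $C$ is required to be narrow. We show that, for most of the usual norms, the class stays the same.

We say that $\mathbb S_X$ \textbf{has no facets} if the norm does not coincide with a linear functional on any non-empty open set. This holds in every strictly convex space. It also holds in $\ell_1$, $L_1[0,1]$ and $C[0,1]$, whose norms are nowhere Fr\'echet differentiable. We consider the following local condition:
\begin{itemize}
\item[(L)] Every $z\in K\setminus\{0_X\}$ is the center of an open ball $N_z$ such that $S_C\cap S_K=\emptyset$ whenever $C=\RR_+\cdot[x,y]$ and $[x,y]\subseteq N_z\setminus K$.
\end{itemize}

\emph{In Lemmas \ref{lem:flat}--\ref{lem:W} we assume that $\dim X\ge3$, that $\mathbb S_X$ has no facets, and that (L) holds.} We fix $w\in(\conv K)\setminus K$ and use a functional of Gerstewitz type (cf.\ \cite{GW}),
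$$
\gamma(x):=\sup\{t\in\RR\mid x+tw\in K\},\qquad\sup\emptyset:=-\infty.
$$
If $t>0$ and $x+tw\in K$, then $\|x\|/t\ge d(w,K)$. Hence
\begin{equation}\label{eq:gamma}
\gamma(0_X)=0,\qquad\gamma(x)\le\frac{\|x\|}{d(w,K)},\qquad\gamma(\lambda x+tw)=\lambda\gamma(x)-t\quad(\lambda>0,\ t\in\RR).
\end{equation}
This bound and the closedness of $K$ show that finite suprema are attained and that $\gamma$ is upper semicontinuous. In particular, $\gamma(x)=0$ implies $x\in K$, while $\gamma(x)<0$ implies $x\notin K$.

\begin{lemma}\label{lem:flat}
Let $z\in K\setminus\{0_X\}$ and $x,y\in N_z$, and assume that $\gamma\le0$ on $[x,y]$. Then:
\begin{itemize}
\item[$1^\circ$] $(1-t)\|x\|+t\|y\|\le p((1-t)x+ty)$ for all $t\in[0,1]$.
\item[$2^\circ$] If $\gamma$ vanishes at a point of the open segment $(x,y)$, then the norm is affine on $[x,y]$.
\end{itemize}
\end{lemma}

\begin{proof}
For small $\varepsilon>0$, the segment $[x+\varepsilon w,y+\varepsilon w]$ lies in $N_z\setminus K$. By \eqref{eq:sector},
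$$(1-t)\|x+\varepsilon w\|+t\|y+\varepsilon w\|\le p((1-t)x+ty)+\varepsilon p(w).$$
Since $p(w)<\infty$, letting $\varepsilon\to0$ gives $1^\circ$. A zero of $\gamma$ lies in $K$, where $p=\|\cdot\|$. So, in the situation of $2^\circ$, the convex function $\|\cdot\|$ on $[x,y]$ meets its chord at an interior point, and hence it is affine.
\end{proof}

The next lemma is the key step. Its proof begins with the familiar device of touching a nonconvex function by a parabola (cf.\ \cite{ALL}), and then assembles a facet from crossing segments on which the norm is affine.

\begin{lemma}\label{lem:subadd}
If $w,x,y$ are linearly independent, then $\gamma(x+y)\le\gamma(x)+\gamma(y)$.
\end{lemma}

\begin{proof}
Suppose the contrary. Choose real numbers $a>\gamma(x)$ and $b>\gamma(y)$ with $a+b<\gamma(x+y)$. Replacing $x,y$ by $x+aw$, $y+bw$, we may assume that $\gamma(x)<0$, $\gamma(y)<0$ and $\gamma(x+y)>0$.

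\textit{Step 1.} Put $x_s:=\frac{x+y}2+s\frac{y-x}2$ and $c:=\gamma(x_0)>0$. The upper semicontinuous function $s\mapsto\gamma(x_s)+cs^2$ attains its maximum over $[-1,1]$ at some $s_0$. We have $|s_0|<1$, since the values at $\pm1$ are less than $c$. Define
$$k:=x_{s_0}+\gamma(x_{s_0})w,\qquad e:=\tfrac{y-x}2-2cs_0w.$$
Then $\gamma(k)=0$, and $k\ne0_X$ by linear independence. For small $|s|$, the maximality of $s_0$ and \eqref{eq:gamma} give
$$\gamma(k+se)=\gamma(x_{s_0+s})-\gamma(x_{s_0})+2cs_0s\le-cs^2.$$
Let $h_0$ be a small positive multiple of $e$, and then take $\rho>0$ small. For $h=h_0$ we get
\begin{equation}\label{eq:h}
\gamma(k\pm h)<-\rho,\qquad\gamma<\rho\ \text{ on }[k-h,k+h],\qquad k+[-1,1]h+[-3\rho,3\rho]w\subseteq N_k.
\end{equation}
By upper semicontinuity and compactness, \eqref{eq:h} holds for all $h$ in some open ball $U$ around $h_0$.

\textit{Step 2.} Put $m:=k+\rho w$. We claim that
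\begin{equation}\label{eq:mid}
\|m+h\|+\|m-h\|\le2\|m\|\qquad\text{for all }h\in U.
\end{equation}
Fix $h\in U$ and define, for $s\in[-1,1]$,
$$
\tau_\pm:=\max_{|r|\le1}\big(\gamma(k+rh)\mp\rho r\big),\qquad L_\pm(s):=\tau_\pm\pm\rho s,\qquad\sigma_\pm(s):=k+sh+L_\pm(s)w.
$$
By \eqref{eq:h} and $\gamma(k)=0$, we have $\tau_\pm\in[0,2\rho]$, and the maxima are attained at points $s_\pm\in(-1,1)$. Both segments $\sigma_\pm([-1,1])$ lie in $N_k$, and
$$\gamma(\sigma_\pm(s))=\gamma(k+sh)-L_\pm(s)\le0,$$
with equality at $s=s_\pm$. By Lemma \ref{lem:flat} ($2^\circ$), the norm is affine on both segments.

The segments cross. Indeed, $L_+(s_+)=\gamma(k+s_+h)\le L_-(s_+)$, and likewise $L_-(s_-)\le L_+(s_-)$. Hence $\sigma_+(\bar s)=\sigma_-(\bar s)=:q$ for some $\bar s\in(-1,1)$. Choose $y^*\in X^*$ with $\|y^*\|_*=1$ and $y^*(q)=\|q\|$. On each segment, the function $\|\cdot\|-y^*$ is affine, non-negative, and zero at an interior point. So it vanishes on both segments and, by convexity, on their convex hull. This hull contains $m\pm h$, because
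$$L_-(1)\le\rho\le L_+(1)\qquad\text{and}\qquad L_+(-1)\le\rho\le L_-(-1).$$
Thus $\|m+h\|+\|m-h\|=2y^*(m)\le2\|m\|$, which is \eqref{eq:mid}.

\textit{Step 3.} Choose $z^*\in X^*$ with $\|z^*\|_*=1$ and $z^*(m)=\|m\|$. By \eqref{eq:mid}, the two non-negative numbers $\|m\pm h\|-z^*(m\pm h)$ have a non-positive sum for every $h\in U$. So the norm equals $z^*$ on the open set $m+U$. This contradicts the absence of facets.
\end{proof}

\begin{lemma}\label{lem:W}
The set $W:=\{x\in X\mid\gamma(x)<0\}$ is open and convex, contains $w$ and misses $K$. Moreover, $\bd W\subseteq K$, and $\cl W=\{x\in X\mid\gamma(x)\le0\}$ is a pointed convex cone.
\end{lemma}

\begin{proof}
We first show that $\gamma$ is finite. On $\RR w$ this follows from \eqref{eq:gamma}. Suppose that $z\notin\RR w$ and $\gamma(z)>-\infty$. For $x\notin\spn\{w,z\}$, Lemma \ref{lem:subadd} gives $\gamma(z)\le\gamma(x)+\gamma(z-x)$, so $\gamma(x)>-\infty$. Since $w\in(\conv K)\setminus K$, there is $k_0\in K\setminus\RR w$, and $\gamma(k_0)\ge0$. We apply the preceding observation first to $z=k_0$ and then to some $z\notin\spn\{w,k_0\}$. The two spans meet in $\RR w$, so $\gamma$ is finite everywhere.

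For $x\notin\RR w$, choose $y\notin\spn\{w,x\}$. Then
$$\gamma(y)\le\gamma(y+x)+\gamma(-x)\le\gamma(y)+\gamma(x)+\gamma(-x),$$
so $\gamma(x)+\gamma(-x)\ge0$. Hence $\gamma$ is sublinear on $\RR x$ and, by \eqref{eq:gamma}, on $\spn\{w,x\}$. Together with Lemma \ref{lem:subadd}, this shows that $\gamma$ is sublinear on $X$. It is continuous by the bound in \eqref{eq:gamma}. Since $\gamma(w)=-1$, all assertions except pointedness follow.

Suppose that $y\ne0_X$ and $\gamma(\pm y)\le0$. By sublinearity, $\gamma$ is constant on every line with direction $y$. Take $x\notin\spn\{w,y\}$ and put $k:=x+\gamma(x)w$. Then $\gamma=0$ on the line $k+\RR y$, which therefore lies in $K\setminus\{0_X\}$. By Lemma \ref{lem:flat} ($2^\circ$), the function $t\mapsto\|k+ty\|$ is locally affine, hence affine on $\RR$. This is impossible, because it tends to $+\infty$ in both directions.
\end{proof}

We can now state the local version of Theorem \ref{th:main}.

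\begin{theorem}\label{th:local}
Assume that $\dim X\ge3$ and that $\mathbb S_X$ has no facets. For a non-trivial closed cone $K\subseteq X$, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $K$ is perforated convex.
\item[$2^\circ$] $K$ satisfies \textup{(L)}.
\end{itemize}
Consequently, if $K$ is not perforated convex, then there is $z\in K\setminus\{0_X\}$ such that every neighborhood of $z$ contains a segment $[x,y]$ with $[x,y]\cap K=\emptyset$ and $\mathcal S(\RR_+\cdot[x,y],K\mid\BP)=\emptyset$.
\end{theorem}

\begin{proof}
Theorem \ref{th:main} gives $1^\circ\Longrightarrow2^\circ$, and the last statement follows from the equivalence and \eqref{eq:obstruction}. Assume $2^\circ$, fix $w\in(\conv K)\setminus K$, and let $W$ be as in Lemma \ref{lem:W}. By Lemma \ref{lem:holes}, it suffices to show that $W$ is a hole.

Let $E$ be a three-dimensional subspace containing $w$. The cone $E\cap\cl W$ is closed, convex, pointed and solid in $E$. So it has a base $\Delta$ which is a compact convex body in a two-dimensional affine subspace $H\not\ni0_X$. The relative boundary $\Gamma$ of $\Delta$ is connected and lies in $K\setminus\{0_X\}$. In particular, $p$ is finite on $\Delta=\conv\Gamma$.

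\textit{Step 1: The norm is linear on an arc of $\Gamma$.} Let $z$ be an exposed point of $\Delta$. Lines parallel and close to an exposing line cut out chords that shrink to $z$. Hence there are $u,v\in\Gamma\cap N_z$ whose midpoint $w_0$ lies in the relative interior of $\Delta$. The convex function $p|_\Delta$ has an affine minorant which is exact at $w_0$. Since $0_X\notin H$, this minorant is the restriction of a linear functional $\ell$ on $E$.

For $u'\in\Gamma$ close to $u$, the chord $[u',v']$ of $\Delta$ through $w_0$ lies in $N_z$. Lemma \ref{lem:flat} ($1^\circ$) and the definition of $p$ give
$$p((1-t)u'+tv')=(1-t)\|u'\|+t\|v'\|\qquad(t\in[0,1]).$$
So $p-\ell$ is affine and non-negative on this chord, and it vanishes at $w_0$. Hence it vanishes on the whole chord, and $\ell(u')=\|u'\|$. Let $O$ be the interior, relative to $\Gamma$, of $\{x\in\Gamma\mid\ell(x)=\|x\|\}$. We have shown that $O\ne\emptyset$.

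\textit{Step 2: $O=\Gamma$.} For $k\in O$ we have $p=\ell$ on $[w_0,k]$, since $p-\ell$ is convex, non-negative and zero at both ends. The union of these segments is a neighborhood, relative to $\Delta$, of every point of $O$. Now let $z'\in\cl O$ and choose $k\in O\cap N_{z'}$. For any $y\in\Gamma\cap N_{z'}$ and small $t>0$, Lemma \ref{lem:flat} ($1^\circ$) yields
$$(1-t)\|k\|+t\|y\|\le p((1-t)k+ty)=(1-t)\|k\|+t\ell(y).$$
Thus $\|y\|\le\ell(y)\le p(y)=\|y\|$, and so $z'\in O$. Hence $O$ is non-empty, open and closed in $\Gamma$, and $O=\Gamma$.

\textit{Step 3.} By Step 2 and convexity, $p\le\ell$ on $\Delta$. Therefore $p=\ell$ on $\Delta$, and hence on $E\cap\cl W$. Any two points of $W$ lie in such a subspace $E$, so $p$ is finite and additive on $W$. By Remark \ref{rem:extension}, there is $x^*\in X^*$ with $x^*=p$ on $W$. Its restriction to each $E$ is the corresponding $\ell$, so $x^*=\|\cdot\|$ on $\bd W$.

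The concave function $x^*-\|\cdot\|$ is non-negative on the open convex set $W$. It is not identically zero there, since $\mathbb S_X$ has no facets. So it is positive on $W$, that is, $W\subseteq V(x^*)$. Since $V(x^*)$ is connected and misses $\bd W$, we get $W=V(x^*)$. Thus $W$ is a hole.
\end{proof}

In disjunctive and complementarity problems, nonconvex cones typically arise as finite unions of convex cones. In strictly convex spaces of dimension at least three, no such cone has the separation property.

\begin{corollary}\label{cor:union}
Assume that $X$ is strictly convex and $\dim X\ge3$. Then a nonconvex perforated convex cone is not a union of fewer than $2^{\aleph_0}$ convex sets. In particular, the last statement of Theorem \ref{th:local} applies to every closed nonconvex cone that is a countable union of convex cones.
\end{corollary}

\begin{proof}
A nonconvex perforated convex cone $K$ has a hole $V(x^*)$. Take $w$ with $x^*(w)=1>\|w\|$. Since $\dim\ker x^*\ge2$, the rays from $w$ with directions in $\ker x^*$ meet $\mathbb S_X$ in at least $2^{\aleph_0}$ points, all of which lie in $K$. By strict convexity, the midpoint of any two of them lies in $V(x^*)$. So a convex subset of $K$ contains at most one of them.
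\end{proof}

The following example shows that Theorem \ref{th:local} is not valid for all norms.

\begin{example}\label{ex:cube}
Let $X=(\RR^3,\|\cdot\|_\infty)$, $x_\pm^*(x):=2x_3\pm x_1$, and
$$K:=X\setminus\big(V(x_+^*)\cup V(x_-^*)\big)=\{x\in X\mid2x_3+|x_1|\le\|x\|_\infty\}.$$
This cone contains the half-space $\{x_3\le0\}$ and the point $(0,2,1)$, so $\conv K=X$. Its complement is connected, since $(0,0,1)\in V(x_+^*)\cap V(x_-^*)$. The complement is not convex, since it contains $(\pm1,2,1)$. Hence $K$ has no hole, and it is not perforated convex.

We verify \textup{(L)}. Let $z\in K\setminus\{0_X\}$. If $x_-^*(z)<\|z\|_\infty$, choose $N_z$ disjoint from $V(x_-^*)$. Then every segment in $N_z\setminus K$ lies in $V(x_+^*)$. The case $x_+^*(z)<\|z\|_\infty$ is symmetric.

In the remaining case, $z_1=0$ and $|z_2|=2z_3>0$, so the norm is linear on some ball $N_z$. On a segment in $N_z\setminus K$, the two functions $x_\pm^*-\|\cdot\|_\infty$ are affine and their pointwise maximum is positive. By the minimax theorem, some convex combination of them is positive on the whole segment.

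In all cases we obtain $y^*\in[x_-^*,x_+^*]$ with $\min_{B_C}y^*>1$, where $C$ is the sector generated by the segment. Since $y^*\le1$ on $B_K$, we even have $C(y^*,\alpha)\in\mathcal N(C,K\mid\BP)$ for $\alpha$ slightly larger than $1$.
\end{example}

\section{On the Necessity of Convexity in Infinite Dimensions}\label{sec:schur}

We return to condition \eqref{eq:H}, which in infinite dimensions allows $d(B_C,K)=0$. We say that $X$ has \textbf{property (S)} if every weakly compact convex subset of $X$ is norm compact. For a Banach space, this is equivalent to the Schur property (weakly convergent sequences converge in norm), by the theorems of Eberlein-\v Smulian and Krein-\v Smulian \cite[Sec.~2.8]{Meg}.

The next result shows that, in infinite dimensions, every hole contains a convex cone that cannot be separated from $K$.

\begin{proposition}\label{prop:inside}
Assume that $\dim X=\infty$ and that $K$ has a hole. Then there is a non-trivial closed convex cone $C$ satisfying \eqref{eq:H} such that $S_K\cap\cl S_C\ne\emptyset$. If $X$ fails \textup{(S)}, then $C$ can be chosen with $\cl S_C$ weakly compact.
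\end{proposition}

\begin{proof}
Let $V(x^*)$ be a hole and fix $w$ with $x^*(w)=1>\|w\|$. By Lemma \ref{lem:holes}, $w\in S_K$. For a closed separable subspace $Y\subseteq\ker x^*$, choose norm-one functionals $y_j^*\in X^*$ that separate the points of $Y$, and put
$$\psi(y):=\sum_{j=1}^\infty2^{-j}|y_j^*(y)|.$$
This is a continuous norm on $Y$. We choose $Y$ and unit vectors $y_n\in Y$ with $\psi(y_n)\to0$ as follows, and we put $M:=\cl\conv\{\pm2y_n\mid n\in\mathbb N\}$.

\textit{Case 1:} $X$ has (S). Take any infinite-dimensional $Y$ as above, and unit vectors $y_n\in Y\cap\bigcap_{j\le n}\ker y_j^*$.

\textit{Case 2:} $X$ fails (S). Let $M_0$ be convex and weakly compact but not norm compact. Weakly compact sets in normed spaces are weakly sequentially compact, so there are $z_n,z\in M_0$ with $z_n\to z$ weakly and $\inf_n\|z_n-z\|>0$. Put $Px:=x-x^*(x)w$. The vectors $P(z_n-z)\in\ker x^*$ are weakly null. After discarding finitely many, their norms are bounded away from zero. Let $y_n$ be their normalizations and $Y$ their closed linear span. Then $\psi(y_n)\to0$ by dominated convergence. Moreover, $M$ is weakly compact, since it is a closed convex subset of a multiple of $P(M_0-M_0)$.

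In both cases, define
$$Q:=\{y\in M\mid\|w+y\|+\psi(y)\le1\},\qquad C:=\RR_+\cdot(w+Q).$$
The set $w+Q$ is closed, bounded and convex, contains $w$, and lies in the hyperplane $\{x^*=1\}$. So $C$ is a non-trivial closed convex cone. For $y\in Q$ we have $\|w+y\|<1=x^*(w+y)$, because either $y=0_X$ or $\psi(y)>0$. Hence $C\setminus\{0_X\}\subseteq V(x^*)$, which implies \eqref{eq:H}. In Case 2, the set $\cl S_C\subseteq[0,\|x^*\|_*]\cdot(w+Q)$ is weakly compact.

Since $\|w\|<1<\|w\pm2y_n\|$, there are $t_n^\pm\in(0,2)$ such that the points $a_n^\pm:=w\pm t_n^\pm y_n$ satisfy
$$\|a_n^\pm\|+t_n^\pm\psi(y_n)=1.$$
These points belong to $C$ and are within distance $2\psi(y_n)$ of $B_C$. As $w\in[a_n^-,a_n^+]$, we get $d(w,S_C)\le2\psi(y_n)\to0$. Thus $w\in S_K\cap\cl S_C$.
\end{proof}

We can now identify the closed cones $K$ for which the conclusions known in the convex case remain valid.

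\begin{theorem}\label{th:schur}
For a non-trivial closed cone $K\subseteq X$, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $K$ is convex, or $K$ is perforated convex and $X$ has property \textup{(S)}.
\item[$2^\circ$] $0_X\notin\cl(S_C-S_K^0)$ for every non-trivial cone $C$ with \eqref{eq:H} and weakly compact $\cl S_C$.
\item[$3^\circ$] $\mathcal N(C,K\mid\BP)\ne\emptyset$ for every cone $C$ as in $2^\circ$.
\item[$4^\circ$] $\mathcal S(C,K\mid\BP)\ne\emptyset$ for every closed convex cone $C$ as in $2^\circ$.
\end{itemize}
Moreover, if $\dim X=\infty$, then $(\cl S_K^0)\cap(\cl S_C)=\emptyset$ holds for all non-trivial cones $C$ with \eqref{eq:H} if and only if $K$ is convex.
\end{theorem}

\begin{proof}
$1^\circ\Longrightarrow2^\circ$: For convex $K$, this is Proposition \ref{prop:known} ($3^\circ$). Otherwise, (S) shows that $\cl S_C$ is norm compact. It misses $K$ by \eqref{eq:H}, so $\varepsilon:=d(S_C,K)>0$. The convex cone $C':=\RR_+\cdot S_C$ is well-based. Each point of $B_{C'}$ has the form $x/\|x\|$ with $x\in S_C\subseteq\mathbb B_X$, so $d(B_{C'},K)\ge\varepsilon$. Since $S_C\subseteq S_{C'}$, Theorem \ref{th:main} applied to $C'$ gives $2^\circ$.

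The implications $2^\circ\Longrightarrow3^\circ\Longrightarrow4^\circ$ follow from Proposition \ref{prop:known} ($2^\circ$) and the definitions.

$4^\circ\Longrightarrow1^\circ$: The cones in $4^\circ$ include all sectors that meet $K$ only at $0_X$. So $K$ is perforated convex by Theorem \ref{th:main}. If $K$ is not convex, then it has a hole, and Proposition \ref{prop:inside} together with \eqref{eq:obstruction} forces (S).

In the last statement, convexity is sufficient by Proposition \ref{prop:known} ($3^\circ$). Conversely, the stated disjointness implies assertion $5^\circ$ of Theorem \ref{th:main}, so $K$ is perforated convex. By Proposition \ref{prop:inside}, it has no hole. Hence $K$ is convex by Lemma \ref{lem:holes}.
\end{proof}

\begin{remark}
Nonconvex perforated convex cones exist in every space (Example \ref{ex:apollo}). So, for cones $C$ with weakly compact $\cl S_C$, Theorem \ref{th:schur} strictly extends the sufficiency of \eqref{eq:H} obtained in \cite[Th.~5.3]{GKT} and \cite[Prop.~3.1]{GGMT} exactly when $X$ has \textup{(S)}. The last statement of the theorem shows that, in every infinite-dimensional normed space, the implication $5^\circ\Longrightarrow3^\circ$ of \cite[Prop.~3.1]{GGMT}, required for all $C$, characterizes the convexity of the closed cone $K$.
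\end{remark}

\section{Conclusions}\label{sec:concl}

When one closed cone has to be separated from all well-based convex cones at positive angular distance, Bishop-Phelps cones gain over hyperplanes exactly the freedom to cut out disjoint Bishop-Phelps holes. Symmetric separation adds nothing to this class.

This has a direct meaning in vector optimization. Let $\bar y\in\Omega\subseteq X$, and suppose that $K:=\cl(\RR_+\cdot(\bar y-\Omega))$ is non-trivial. For a well-based convex ordering cone $C$, the condition $d(B_C,K)>0$ says that $\bar y$ is super efficient in the sense of \cite{BZ}. By linear separation, the condition $0_X\notin\cl(S_C-S_K^0)$ says that $\bar y$ minimizes
$$y\mapsto x^*(y-\bar y)+\alpha\|y-\bar y\|$$
over $\Omega$ for some $(x^*,\alpha)$ with $0<\alpha<\inf_{B_C}x^*$. By Theorem \ref{th:main}, this scalarization in the given norm detects the super efficiency of $\bar y$ for every such ordering cone if and only if $K$ is perforated convex.

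We leave two questions open. The first is to describe the cones satisfying (L) for polyhedral norms, where Example \ref{ex:cube} shows that the class can be larger. The second is whether Theorem \ref{th:main} is stable: if $K$ can be separated from all sectors $C$ with $d(B_C,K)\ge\varepsilon$, how close must it be to a perforated convex cone?

\end{document}
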